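# An Exact Formula for the Accuracy Attainable with Optimization Subproblems in Monotone Variational Inequalities with Many Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric variational inequalities are commonly solved through a sequence of optimization subproblems. We ask how small a gap the best choice of $k$ subproblems can guarantee. The cost mapping is known and consists of $N$ copies of a continuous monotone mapping $s$. The convex feasible set, which couples the copies, is accessible only through the subproblems.

For every $s$ and every $k$, we give an exact formula for the answer in the limit $N\to\infty$. Smooth separable convex subproblems attain it to any precision for every $N$, although we do not construct them efficiently. For large $N$, it cannot be improved by nonconvex subproblems, by randomization, or by solving many subproblems in parallel. In this model, either one subproblem suffices or convergence is at best linear. For skew-symmetric linear mappings, the asymptotic constant is within a factor $3/2$ of the least range of an area-convex regularizer.

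**Keywords:** Variational Inequality Problem, Optimization Subproblems, Oracle Complexity, Area Convexity.

## Résumé

Quelle précision peut-on garantir en résolvant $k$ sous-problèmes d'optimisation ? Nous répondons par une formule exacte, dans la limite $N\to\infty$, lorsque l'application de coût est formée de $N$ copies d'une application monotone continue connue et que le domaine convexe n'est accessible que par les sous-problèmes. Des sous-problèmes convexes séparables approchent cette valeur d'aussi près que l'on veut.

**Mots-clés :** Inégalité variationnelle, Sous-problèmes d'optimisation, Complexité.

## 1 Introduction

We study the following problem: find $v\in\Omega$ such that

$$\langle s(v),u-v\rangle\ge 0\quad\text{for all }u\in\Omega, \tag{1}$$

where

- $K\subset R^m$ is convex and compact, and $s:K\to R^m$ is continuous and monotone;
- $v=(v_1,\dots,v_N)\in K^N$ consists of $N$ blocks, and $s(v)=(s(v_1),\dots,s(v_N))$;
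- $\Omega\subset K^N$ is nonempty, convex and compact;
- $\langle u,v\rangle=\frac1N\sum_i u_i^Tv_i$.

The case $N=1$ is the usual variational inequality. For large $N$, one may think of a traffic network with many junctions of one design. Then $s$ gives the interacting costs at a junction, while $\Omega$ carries the topology and the demands.

When $s$ is a gradient, (1) is a single convex program. Otherwise it is usually reduced to a sequence of programs over $\Omega$ (Pang and Chan, 1982, Dafermos, 1983, Cohen, 1988). Extending the work of Fukushima (1992), Wu, Florian and Marcotte (1990) organize such methods around the subproblem

$$\min_{u\in\Omega}\ \langle s(v),u-v\rangle+\tfrac1\alpha\,\phi(u,v). \tag{2}$$

Their proximity function $\phi$ is nearly arbitrary. Suitable choices give the projection, linearized Jacobi, quasi-Newton and symmetrized Newton methods. This freedom raises a question: *for a given mapping $s$, how well does the best possible choice of subproblems perform?*

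Known upper bounds concern particular choices. After $k$ steps, the prox-method of Nemirovski (2004) has gap $O(1/k)$ for Lipschitz mappings and $O(1/\sqrt k)$ for bounded ones. Its constants depend on the range of a strongly convex regularizer. Euclidean splitting (Lions and Mercier, 1979) needs no Lipschitz condition when the resolvent of $s$ is available. For skew-symmetric linear mappings, Sherman (2017) showed that strong convexity can be weakened to area convexity, sometimes with a large gain. See also Boob, Sawlani and Wang (2019) and Jambulapati and Tian (2023). Thus the choice of subproblems matters.

The lower bounds known to us are worst-case bounds over classes of problems. They hide the mapping (Ouyang and Xu, 2021, Loginov et al., 2026), or restrict the subproblems to linear ones (Lan, 2013, Grimmer and Liu, 2026) or to best responses (Hazan and Koren, 2016). They do not apply to a known mapping with an unrestricted $\phi$.

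In this paper, we determine the best guarantee $\mathcal E_k(s)$ that $k$ subproblems can give uniformly in $N$ and $\Omega$. Theorem 3.1 expresses it through cycles in $K$, for each $s$ and each $k$. The upper bound holds for all $N$. The lower bound needs $N$ large, and it covers nonconvex subproblems solved globally, randomization and parallel rounds. The formula has four consequences.

1. Either $s$ is a gradient and $\mathcal E_k(s)=0$, or $\mathcal E_k(s)$ decreases no faster than geometrically.
2. For bounded continuous monotone mappings on $\ell_p$ balls, $1<p<\infty$, we have $\mathcal E_k(s)=O(1/k)$. This holds uniformly in the dimension and without a Lipschitz condition.
3. On the simplex of $R^m$, $m\ge3$, the worst case over $\|s\|_\infty\le1$ is of order $\min\{1,(\ln m)/k\}$.
4. If $s$ is linear and skew-symmetric and $K$ has an interior point, then $k\,\mathcal E_k(s)$ converges to a limit in $[\Theta,\frac32\Theta]$. Here $\Theta$ is the least range of an area-convex regularizer.

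The last statement is an analogue, for area convexity, of the universality of mirror descent (Srebro, Sridharan and Tewari, 2011).

Several of our tools are borrowed. The upper bound uses accuracy certificates (Nemirovski, Onn and Rothblum, 2010) and a backward induction of the kind used by Rakhlin, Shamir and Sridharan (2012). Each subproblem is a supremum over paths, as in the constructions of potentials by Rockafellar (1966), storage functions by Willems (1972) and critical subsolutions by Contreras et al. (1998). Concentration of measure was used for parallel lower bounds by Nemirovski (1994) and by Diakonikolas and Guzmán (2020).

Section 2 describes the model. Section 3 proves the formula, and Section 4 derives its consequences. Section 5 treats inexact subproblems, and Section 6 concludes.

## 2 Definitions and assumptions

Let $M=\max_K\|s\|_2$, let $D$ be the Euclidean diameter of $K$, and put $B=MD$. We assume $B>0$, since the other case is trivial. The error of $v\in\Omega$ is measured by the dual gap

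$$g(v)=\max_{w\in\Omega}\langle s(w),v-w\rangle .$$

It vanishes exactly at the solutions of (1). By monotonicity, it is at most $\max_{u\in\Omega}\langle s(v),v-u\rangle$. Our lower bounds therefore also apply to this primal gap, which is the merit function of Wu, Florian and Marcotte for $\alpha=\infty$.

**Methods.** A *program* is a lower semicontinuous function $\psi:K^N\to(-\infty,+\infty]$. An *answer* is a global minimizer of $\psi$ over $\Omega$. The method has no control over ties, which never occur for finite strictly convex programs.

A *method with $k$ rounds and width $P$* knows $s$, $K$ and $N$, but not $\Omega$. In each round it submits $P$ programs, chosen from the earlier answers with unlimited computation. It finally returns a convex combination of the answers. This last rule is forced on any deterministic method that guarantees feasibility, because the convex hull of the answers is itself a feasible set consistent with them. A randomized method is a probability distribution over deterministic ones, with the usual measurability.

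Let $\mathcal E_{k,N}(s)$ be the infimum of $\sup_\Omega g(v)$, where $v$ is the output, over deterministic methods with $k$ rounds and width one whose programs are smooth and strongly convex. Put

$$\mathcal E_k(s)=\sup_N\mathcal E_{k,N}(s).$$

**Tables.** Fix an integer $n\ge1$ and a step $0<h<1$. A *table* is a mapping $w:\mathbb Z_n^k\to K$. A table with one variable is a *cycle*. We regard $w$ as a random vector by taking $t=(t_1,\dots,t_k)$ uniform, and write

$$\bar w_j=E[w\mid t_1,\dots,t_j],\qquad \bar s_j=E[s(w)\mid t_1,\dots,t_j].$$

Let $S_j$ be the operator that replaces the argument $t_j$ by $t_j-1$. Define

$$G_jw=\sum_{r\ge0}h(1-h)^rS_j^r\bar w_j,\qquad \gamma_j(w)=E\,s(w)^T(G_jw-w). \tag{3}$$

As a function of $t_j$, $G_jw$ is the periodic solution of

$$u(t_j)=u(t_j-1)+h\,[\bar w_j(t_j)-u(t_j-1)].$$

It is thus the orbit of a damped iteration chasing a target around a cycle. Finally, let

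$$\Gamma_k^{n,h}=\min_{\theta}\ \max_{w}\ \sum_{j=1}^k\theta_j\gamma_j(w),\qquad \Gamma_k(s)=\sup_{n,h}\Gamma_k^{n,h}, \tag{4}$$

where $\theta\ge0$ and $\sum_j\theta_j=1$. These quantities involve neither $N$ nor $\Omega$.

We use the inequality of McDiarmid (1989). Suppose that $Z$ is a function of $N$ independent variables, and that changing any one of them changes $Z$ by at most $2B/N$. Then

$$\Pr(Z\ge EZ+\delta)\le q,\qquad \Pr(Z\le EZ-\delta)\le q,\qquad\text{where } q=e^{-N\delta^2/(2B^2)}. \tag{5}$$

## 3 A general formula for the attainable gap

We first construct the subproblems. Fix $n$, $h$ and a minimizer $\theta$ in (4), and put $\rho=B\,(h+1/(nh))$. Let $W_j$ be the set of tables that depend only on $t_{j+1},\dots,t_k$. For continuous $\ell:K\to R$, define

$$V_j(\ell)=\max_{w\in W_j}\Big[E\,\ell(w)+\sum_{l>j}\theta_l\gamma_l(w)\Big].$$

Then $V_0(0)=\Gamma_k^{n,h}$ and $V_k(\ell)=\max_K\ell$.

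**Proposition 3.1** *Let $1\le j\le k$, let $\ell$ be continuous and let $\eta>0$. There is a smooth strongly convex $\psi:R^m\to R$ such that, for every $u\in K$, the function*

$$\ell^u(x)=\ell(x)+\theta_j\,s(x)^T(u-x)+\nabla\psi(u)^T(x-u) \tag{6}$$

*satisfies $V_j(\ell^u)\le V_{j-1}(\ell)+\theta_j\rho+\eta$.*

**Proof.** For $u\in R^m$ and $w\in W_j$, put

$$R(u,w)=E\big[\ell(w)+\theta_js(w)^T(u-w)\big]+\sum_{l>j}\theta_l\gamma_l(w)-V_{j-1}(\ell).$$

This is affine in $u$, with slope of norm at most $\theta_jM$. Given $w^1,\dots,w^r\in W_j$, let $u_0=u$ and $u_\tau=u_{\tau-1}+h(Ew^\tau-u_{\tau-1})$. Define $F_0=0$ and

$$F_r(u)=\max_{w^1,\dots,w^r}\ h\sum_{\tau=1}^rR(u_\tau,w^\tau).$$

Each $F_r$ is finite and convex on $R^m$, since it is a maximum of a compact family of affine functions.

We claim that $F_n\le\theta_jB$ on $K$. Given $w^1,\dots,w^n$, form the table $w(t)=w^{t_j}(t)$, which belongs to $W_{j-1}$. Then $G_jw=\tilde u_{t_j}$, where $\tilde u_\tau\in K$ is the periodic solution of the recursion above. For $l>j$, the number $\gamma_l(w)$ is the average of the numbers $\gamma_l(w^\tau)$. Hence

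$$\frac1n\sum_{\tau=1}^nR(\tilde u_\tau,w^\tau)=E\,\ell(w)+\sum_{l\ge j}\theta_l\gamma_l(w)-V_{j-1}(\ell)\le0.$$

For $u\in K$ we have $\|u_\tau-\tilde u_\tau\|_2\le(1-h)^\tau D$. The claim follows because $h\sum_{\tau\ge1}(1-h)^\tau\le1$.

Now let $F=\frac1n\sum_{r=0}^{n-1}F_r$. Take $u\in K$ and $w\in W_j$, and put $u'=u+h(Ew-u)\in K$. By definition, $F_{r+1}(u)\ge hR(u',w)+F_r(u')$. Averaging over $r=0,\dots,n-1$ and using the claim gives

$$hR(u',w)+F(u')-F(u)\le\theta_jB/n .$$

Mollify $F$ and add a small quadratic. This gives a smooth strongly convex $\psi$ with $|\psi-F|\le h\eta/2$ on $K$. We have

$$\psi(u')-\psi(u)\ge h\nabla\psi(u)^T(Ew-u),\qquad R(u,w)\le R(u',w)+\theta_jhB.$$

Therefore

$$R(u,w)+\nabla\psi(u)^T(Ew-u)\le\theta_j\rho+\eta .$$

The maximum of the left side over $w\in W_j$ is $V_j(\ell^u)-V_{j-1}(\ell)$. □

**Algorithm A**

[step 1] [Initialization] Set $\ell_i=0$ for $i=1,\dots,N$, and set $j=1$.

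[step 2] [Objective] For each block $i$, obtain $\psi_i$ from Proposition 3.1, applied to $j$, $\ell_i$ and $\eta/k$.

[step 3] [Subproblem] Let $u^j$ minimize $\sum_i\psi_i(u_i)$ over $\Omega$.

[step 4] [Update] Replace each $\ell_i$ by the function (6), with $\psi=\psi_i$ and $u=u^j_i$. If $j<k$, increase $j$ and go to step 2.

[step 5] [Output] Return $v=\sum_j\theta_ju^j$.

**Proposition 3.2** *For all $N$ and $\Omega$, Algorithm A returns $v\in\Omega$ with $g(v)\le\Gamma_k^{n,h}+\rho+\eta$.*

**Proof.** By Proposition 3.1, each final function satisfies

$$\max_K\ell_i=V_k(\ell_i)\le\Gamma_k^{n,h}+\rho+\eta.$$

For $w\in\Omega$, optimality in round $j$ gives

$$\frac1N\sum_i\nabla\psi_i(u_i^j)^T(w_i-u_i^j)\ge0. \tag{7}$$

Summing (6) over rounds and averaging over blocks, we obtain $\langle s(w),v-w\rangle\le\frac1N\sum_i\ell_i(w_i)$. □

We turn to the lower bound. The feasible set will be cut out by $k$ random inequalities, arranged so that a round of arbitrary programs discovers only one of them.

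**Proposition 3.3** *Fix $k$, $n$, $h$ and $0<\eta<1$. There is a constant $C$ with the following property. Let $P\ge1$ and $N\ge C\ln(2P)$. For every randomized method with $k$ rounds and width $P$, there are a set $\Omega$ and a rule for ties such that*

$$g(v)\ge\Gamma_k^{n,h}-\eta$$

*with probability at least $1-\eta$. The set $\Omega$ is the intersection of $K^N$ with at most $k$ half-spaces.*

**Proof.** Write $\Gamma=\Gamma_k^{n,h}$ and $\delta=\eta/(2+4k/h)$, and let $q$ be as in (5).

*Step 1: the tables.* The vectors $(\gamma_1(w),\dots,\gamma_k(w))$ form a compact subset of $[-B,B]^k$. By the minimax theorem, its convex hull contains a vector whose coordinates are all at least $\Gamma$. Apply Carathéodory's theorem and round the weights to multiples of $1/N$. For $N\ge(k+1)B/\delta$, this gives tables $w^{(1)},\dots,w^{(N)}$ with

$$\frac1N\sum_i\gamma_j(w^{(i)})\ge\Gamma-\delta\qquad(j=1,\dots,k). \tag{8}$$

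*Step 2: the feasible set.* Let $z_1,\dots,z_k$ be independent and uniform in $\mathbb Z_n^N$. Define $w^*\in K^N$ by $w_i^*=w^{(i)}(z_{1i},\dots,z_{ki})$. For a fixed $u\in K^N$, put

$$b_j(u;z_j)=E\big[\langle s(w^*),u-w^*\rangle\mid z_1,\dots,z_j\big],$$

$$a_j(u;z_j)=\sum_{r\ge0}h(1-h)^r\,b_j(u;z_j+r\mathbf 1).$$

The dependence on $z_1,\dots,z_{j-1}$ is not displayed, and we omit $z_j$ when it is not shifted. Both functions are affine in $u$. Each is an average of $N$ terms in $[-B,B]$, of which the $i$th involves only $u_i$ and $z_{1i},\dots,z_{ji}$. Moreover,

$$E[a_l(u)\mid z_1,\dots,z_j]=b_j(u)\qquad(l>j), \tag{9}$$

$$b_j(u)=a_j(u)-\tfrac{1-h}{h}\big[a_j(u;z_j+\mathbf 1)-a_j(u)\big]. \tag{10}$$

Set $c_j=\Gamma-2\delta-4(j-1)\delta/h$, so that $c_{k+1}=\Gamma-\eta$. Let $\Omega_0=K^N$ and

$$\Omega_j=\{u\in K^N:\ a_l(u)\ge c_l\ \text{ for all } l\le j\}.$$

For any table, shifting $t_j$ gives $E\,(S_j^{-r}\bar s_j)^Tw=E\,s(w)^TS_j^r\bar w_j$. Hence $E\,a_j(w^*)$ equals the left side of (8). By (5), we have $w^*\in\Omega_k$ except with probability at most $kq$.

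*Step 3: one program.* Fix $j$, the vectors $z_1,\dots,z_{j-1}$ and a program $\psi$. When $\Omega_j\neq\emptyset$, let $y$ be the minimum of $\psi$ over $\Omega_j$. Among the minimizers, choose a point $u$ that maximizes $a_j$, breaking further ties lexicographically. This point depends only on $\psi$ and $z_1,\dots,z_j$.

As $z_j$ varies, $y$ takes finitely many values, possibly including $+\infty$. For each such value, define a function on all of $\mathbb Z_n^N$ by

$$H_y(z)=\max\{a_j(x;z):\ x\in\Omega_{j-1},\ \psi(x)\le y\}.$$

For the value $y$ belonging to $z_j$, we have

$$H_y(z_j)=a_j(u). \tag{11}$$

Indeed, a competitor $x$ either has $a_j(x)<c_j\le a_j(u)$, or lies in $\Omega_j$ and is then a minimizer.

Each $H_y$ satisfies the hypothesis of (5), and $H_y$ is nondecreasing in $y$. Cover $[-B,B]$ by $J=\lceil2B/\delta\rceil$ intervals of length $\delta$, and group the values $y$ by the interval containing $EH_y$. Apply (5) to the least and greatest $y$ of each group. By monotonicity in $y$, except with probability $4Jq$,

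$$|H_y(z_j)-EH_y|\le2\delta\quad\text{for all }y.$$

The same holds for $z_j+\mathbf 1$, which is also uniform. So, except with probability $8Jq$, equation (11) gives

$$a_j(u;z_j+\mathbf 1)\le H_y(z_j+\mathbf 1)\le H_y(z_j)+4\delta=a_j(u)+4\delta .$$

By (10), it follows that $b_j(u)\ge c_j-4\delta(1-h)/h=c_{j+1}+4\delta$.

Now condition on $z_1,\dots,z_j$, which fixes $u$. By (5) and (9), except with further probability $kq$, we have $a_l(u)\ge c_{j+1}\ge c_l$ for all $l>j$, and $b_k(u)\ge c_{j+1}$. In that case

$$u\in\Omega_k\quad\text{and}\quad\langle s(w^*),u-w^*\rangle\ge\Gamma-\eta. \tag{12}$$

Since $\Omega_k\subset\Omega_j$, the point $u$ is then a global minimizer of $\psi$ over $\Omega_k$.

*Step 4: the method.* Take $\Omega=\Omega_k$, or $\Omega=K^N$ if $\Omega_k$ is empty. In round $j$, answer with the point of Step 3 if it exists and lies in $\Omega$. Otherwise answer with the lexicographically least minimizer.

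Consider a deterministic method, and simulate it by always supplying the point of Step 3, stopping if some $\Omega_j$ is empty. In the simulation, the programs of round $j$ depend only on $z_1,\dots,z_{j-1}$, so Step 3 applies to each of them. Except with probability

$$kq+kP(8J+k)q,$$

we have $w^*\in\Omega_k$ and every answer satisfies (12). This probability is at most $\eta$ when $N\ge C\ln(2P)$ with a suitable $C$.

Outside the exceptional event, the simulation coincides with the true run. The output $v$ is a convex combination of answers, so

$$g(v)\ge\langle s(w^*),v-w^*\rangle\ge\Gamma-\eta .$$

For a randomized method, average over its random choices and then fix a suitable value of $(z_1,\dots,z_k)$. □

**Theorem 3.1** *For every $k\ge1$,*

$$\mathcal E_k(s)=\lim_{N\to\infty}\mathcal E_{k,N}(s)=\Gamma_k(s),$$

*and $0\le\Gamma_k(s)-\Gamma_k^{n,h}\le B(h+1/(nh))$ for all $n$ and $h$. Moreover, for $0<\eta<1$:*

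*1) For every $N$, the gap $\Gamma_k(s)+\eta$ can be guaranteed with $k$ smooth, strongly convex, block-separable programs.*

*2) There is $C=C(s,K,k,\eta)$ such that, if $N\ge C\ln(2P)$, every randomized method with $k$ rounds and width $P$ has gap at least $\Gamma_k(s)-\eta$, with probability at least $1-\eta$, for some $\Omega$ and some rule for ties.*

**Proof.** Propositions 3.2 and 3.3 give

$$\Gamma_k^{n,h}\le\liminf_{N\to\infty}\mathcal E_{k,N}(s)\le\mathcal E_k(s)\le\Gamma_k^{n,h}+B(h+1/(nh))$$

for all $n$ and $h$. Let $h\to0$ and $nh\to\infty$. Statements 1) and 2) follow from the same propositions with a smaller $\eta$. □

In the framework (2), each evaluation of the merit function or of the search direction is one program. The theorem therefore applies to every rule for choosing $\phi$, $\alpha$ and the step lengths in $[0,1]$ that has no other access to $\Omega$.

## 4 Particular cases of the formula

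Monotonicity was not needed in Section 3. Here it gives

$$E\,s(w)^T(w-\bar w_j)=E\,(s(w)-s(\bar w_j))^T(w-\bar w_j)\ge0.$$

Also, $G_jw-\bar w_j$ depends only on $t_1,\dots,t_j$ and has mean zero in $t_j$. Hence

$$\gamma_j(w)\le E\,s(w)^T(G_jw-\bar w_j)=E\,(\bar s_j-\bar s_{j-1})^T(G_jw-\bar w_j). \tag{13}$$

Equal weights in (4) give

$$k\,\mathcal E_k(s)\le\sup_{n,h,w}\ \sum_{j=1}^k\gamma_j(w). \tag{14}$$

Call $s$ *symmetric* if its line integral around every closed polygon in $K$ is zero.

**Proposition 4.1** *If $s$ is symmetric, then $\mathcal E_k(s)=0$ for all $k\ge1$. Otherwise there are $\beta>0$ and $Q\ge1$ such that, for all $k$,*

$$\mathcal E_k(s)\ge\frac{\beta}{1+Q+\dots+Q^{k-1}} .$$

**Proof.** Case 1: $s$ is symmetric. Its line integral defines a convex function $\Phi$ with $s(x)^T(y-x)\le\Phi(y)-\Phi(x)$. By Jensen's inequality, $\gamma_j(w)\le E\Phi(G_jw)-E\Phi(w)\le0$.

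Case 2: $s$ is not symmetric. There is a piecewise linear path $x$ in $K$, of period one, with $I=\int_0^1s(x)^T\dot x<0$. Take $h=\frac12$ and the cycle $w(t)=x(t/n)$. The sum

$$\sum_{t}s(w(t))^T(w(t-r)-w(t))$$

is $O(r)$ uniformly in $n$, and it tends to $-rI$. Thus $n\gamma_1(w)\to-I$. Fix $n$ with $\beta=\gamma_1(w)>0$, and put $\sigma=E\,s(w)^T(w-Ew)\ge0$.

Regard this cycle as a table depending only on $t_j$. Then $\gamma_l=-\sigma$ for $l<j$, $\gamma_j=\beta$, and $\gamma_l=0$ for $l>j$. A minimizer $\theta$ in (4) therefore satisfies

$$\beta\theta_j-\sigma\sum_{l<j}\theta_l\le\mathcal E_k(s)\quad\text{for every }j.$$

With $Q=1+\sigma/\beta$, induction gives $\theta_j\le Q^{j-1}\mathcal E_k(s)/\beta$. Sum over $j$. □

In particular, for an asymmetric mapping, no quasi-Newton choice of $\phi$ converges superlinearly uniformly in $N$ and $\Omega$.

Next, let $\|\cdot\|$ be any norm on $R^m$, and let $1<p<\infty$. The *UMD constant* is the least $U$ such that

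$$\Big\|\sum_j\pm d_j\Big\|_{L^p}\le U\,\Big\|\sum_jd_j\Big\|_{L^p}$$

for all signs and all finite martingale difference sequences. For the $\ell_p$ norm, $U=\max\{p,p/(p-1)\}-1$ in every dimension (Burkholder, 1984). This constant also appears in online learning (Foster, Rakhlin and Sridharan, 2017).

**Proposition 4.2** *If $K$ has diameter at most $D'$ in the norm $\|\cdot\|$, and $\|s\|_*\le M'$ on $K$ in the dual norm, then*

$$\mathcal E_k(s)\le(1+U^2)M'D'/k .$$

**Proof.** We recall the standard decoupling argument (see Hytönen et al., 2016). Let $e_j(t_1,\dots,t_j)$ have mean zero in $t_j$. Put $e_j'=e_j(t_1,\dots,t_{j-1},t_j')$, where $t'$ is an independent copy of $t$. The sequence

$$\tfrac12(e_1+e_1'),\ \tfrac12(e_1-e_1'),\ \tfrac12(e_2+e_2'),\ \dots$$

is a martingale difference sequence: reveal each unordered pair $\{t_j,t_j'\}$, and then its order. Its sum is $\sum e_j$ and its alternating sum is $\sum e_j'$. So the $L^p$ norms of these two sums are within a factor $U$ of each other.

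Apply this to $d_j=\bar w_j-\bar w_{j-1}$ and to $S_j^rd_j$. Their decoupled sums have the same distribution, so

$$\Big\|\sum_jS_j^rd_j\Big\|_{L^p}\le U^2\|w-Ew\|_{L^p}\le U^2D'.$$

Since $G_jw-\bar w_j=\sum_rh(1-h)^r(S_j^rd_j-d_j)$, the result follows from (13) and (14). □

Some condition on the geometry is necessary, as the simplex shows.

**Proposition 4.3** *Let $K$ be the unit simplex of $R^m$, with $m\ge3$. If $\|s\|_\infty\le1$ on $K$, then*

$$\mathcal E_k(s)\le\min\{2,\ 32(\ln m)/k\}.$$

*There is a skew-symmetric linear mapping with $\|s\|_\infty\le1$ on $K$ such that, for all $k$,*

$$\mathcal E_k(s)\ge\tfrac17\min\{1,\lfloor\log_3m\rfloor/k\}.$$

**Proof.** The bound 2 is immediate. For the other upper bound, we use the two terms of Sherman's regularizer, in the form given by Jambulapati and Tian (2023). Products and roots are taken coordinatewise. Put

$$\Delta_j=\bar s_j-\bar s_{j-1},\qquad X^2=\sum_jE\big\|\sqrt{\bar w_j}-\sqrt{\bar w_{j-1}}\big\|_2^2,\qquad Y^2=\sum_jE\big\|\Delta_j\sqrt{\bar w_j}\big\|_2^2 .$$

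The squared Hellinger distance is at most the Kullback–Leibler divergence. The expected divergences of $\bar w_j$ from $\bar w_{j-1}$ sum to the expected decrease of entropy. Hence $X^2\le\ln m$.

For $x\ge0$ and $e=|\sqrt x-\sqrt{\bar w_j}|$, the bound $|\Delta_j|\le2$ gives

$$|\Delta_j|\,|x-\bar w_j|\le2e\,|\Delta_j|\sqrt{\bar w_j}+2e^2. \tag{15}$$

The martingale property gives

$$E[\bar w_j\bar s_j^2-\bar w_{j-1}\bar s_{j-1}^2]=E[\bar w_j\Delta_j^2+2\bar s_{j-1}\Delta_j(\bar w_j-\bar w_{j-1})].$$

Summed over $j$ and over the coordinates, the left side is at most 1. Using (15) with $x=\bar w_{j-1}$, we obtain $Y^2\le1+4XY+4X^2$, and so $Y\le1+5X$.

Now use (15) with $x=S_j^r\bar w_j$. By the triangle inequality through $\sqrt{\bar w_{j-1}}$, we have $\sum_jE\|e\|_2^2\le4X^2$. By (13),

$$\sum_j\gamma_j(w)\le4XY+8X^2\le4X+28X^2\le32\ln m .$$

The upper bound follows from (14).

For the lower bound, let $d=\lfloor\log_3m\rfloor$, and index $3^d$ of the unit vectors by $\mathbb Z_3^d$. For $x\ne x'$, let $l$ be the first position at which they differ. Set $(Ae_x)^Te_{x'}=1$ if $x_l'=x_l-1$, and $(Ae_x)^Te_{x'}=-1$ otherwise. The other entries of $A$ are zero. Then $A$ is skew-symmetric, and we take $s(v)=Av$.

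Take $n=3$ and $h=\frac12$. Given $\theta$, let $j_1<\dots<j_{d'}$ index its $d'=\min\{d,k\}$ largest entries. Put $w(t)=e_x$, where $x=(t_{j_1},\dots,t_{j_{d'}},0,\dots,0)$.

For a chosen index $j$, the number $E\,(A\bar w_j)^TS_j^r\bar w_j$ equals $0$, $1$ or $-1$ according as $r\equiv0$, $1$ or $2$ modulo 3. These residues have weights $\frac47,\frac27,\frac17$ in (3), so $\gamma_j(w)=\frac17$. For the other indices, $\gamma_j(w)=0$. Hence $\sum_j\theta_j\gamma_j(w)\ge d'/(7k)$. □

Finally, let $s(v)=Av$, where $A\neq0$ is skew-symmetric, and write $\omega(a,b)=(Aa)^Tb$. Call a function $\varphi$, of class $C^2$ near $K$, *area convex* if

$$a^T\nabla^2\varphi(v)a+b^T\nabla^2\varphi(v)b\ge2|\omega(a,b)|\quad\text{for all }v\in K,\ a,b\in R^m. \tag{16}$$

This is Sherman's second-order condition. It is equivalent to his definition by triangles up to a constant factor (see Boob, Sawlani and Wang, 2019, Lemma 4.6).

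Let $\Theta$ be the infimum of $\max_K\varphi-\min_K\varphi$ over area-convex functions. It is finite, since a large multiple of $\|v\|_2^2$ is area convex. Sherman's method has gap $O(\Theta/k)$. We show that, with many blocks and as $k\to\infty$, no choice of subproblems improves on this by more than an absolute factor. The proof uses harmonic extension and an extremal function in the manner of Burkholder (1984); compare Osękowski and Yaroslavtsev (2021).

**Theorem 4.1** *Assume that $K$ has an interior point and that $s(v)=Av$, with $A\ne0$ skew-symmetric. Then*

$$\Theta\ \le\ \lim_{k\to\infty}k\,\mathcal E_k(s)\ =\ \sup_kk\,\mathcal E_k(s)\ \le\ \tfrac32\,\Theta .$$

**Proof.** In this case

$$\gamma_j(w)=\sum_rh(1-h)^rE\,\omega(\bar w_j,S_j^r\bar w_j).$$

Thus $\gamma_j(w)=0$ if $w$ does not depend on $t_j$. Replacing $t_j$ by $-t_j$ changes the sign of $\gamma_j$ and leaves the other $\gamma_l$ unchanged. For $n\ge3$, the cycle

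$$x(t)=v+a\cos(2\pi t/n)+b\sin(2\pi t/n) \tag{17}$$

has

$$\gamma_1(x)=-\kappa\,\omega(a,b),\qquad\kappa=\operatorname{Im}\frac{h}{1-(1-h)e^{2\pi i/n}}>0 .$$

Let $\Lambda$ be the supremum of $\sum_j\gamma_j(w)$ over $n$, $h$ and tables with any number of variables. By (14), $k\,\mathcal E_k(s)\le\Lambda$.

*Step 1: $\Lambda\le\frac32\Theta$.* It suffices to show, for every cycle $x$ and every area-convex $\varphi$, that

$$\gamma_1(x)\le\tfrac32\,[E\varphi(x)-\varphi(Ex)]. \tag{18}$$

Indeed, we can then apply (18) to each cycle $t_j\mapsto\bar w_j$ and sum, and the right sides telescope.

Write $1-h=e^{-\tau}$ and $X(\xi)=x(\lfloor\xi/\tau\rfloor)$. Let Av denote the mean over a period in $\xi$. The function $c(\zeta)=\operatorname{Av}\omega(X(\xi),X(\xi-\zeta))$ is affine between multiples of $\tau$, and $c(0)=0$. Direct integration gives

$$I:=\int_0^\infty e^{-\zeta}c(\zeta)\,d\zeta=\frac{e^\tau-1}{\tau}\,\gamma_1(x).$$

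The factor is at least 1 and the right side of (18) is nonnegative. So it is enough to bound $I$.

Expand $X=\sum_\lambda\hat X_\lambda e^{i\lambda\xi}$, and put $\nu_\lambda=\hat X_\lambda^*(iA)\hat X_\lambda$. These numbers are real and absolutely summable. We have $c(\zeta)=\sum\nu_\lambda\sin\lambda\zeta$, so $I=\sum\nu_\lambda\lambda/(1+\lambda^2)$.

The harmonic extension $Z(\xi,y)=\sum\hat X_\lambda e^{i\lambda\xi-|\lambda|y}$ takes values in $K$, and

$$\operatorname{Av}\omega(Z_\xi,Z_y)=-\sum\nu_\lambda\lambda|\lambda|e^{-2|\lambda|y}.$$

Let $\mu(y)=\operatorname{Av}\varphi(Z(\xi,y))$. Harmonicity and (16) give

$$\mu''=\operatorname{Av}\big[Z_\xi^T\nabla^2\varphi\,Z_\xi+Z_y^T\nabla^2\varphi\,Z_y\big]\ge2\,|\operatorname{Av}\omega(Z_\xi,Z_y)| .$$

We now use the identity

$$\frac{\lambda}{1+\lambda^2}=4\lambda|\lambda|\int_0^\infty e^{-2|\lambda|y}\sin^2y\,dy$$

and the bound $\sup_{y>0}(\sin^2y)/y=0.7246\ldots<\frac34$. They yield

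$$I\le\int_0^\infty2\sin^2y\ \mu''(y)\,dy\le\tfrac32\int_0^\infty y\,\mu''(y)\,dy=\tfrac32\,[\mu(0+)-\mu(\infty)].$$

Since $\mu(0+)=E\varphi(x)$ and $\mu(\infty)=\varphi(Ex)$, this proves (18).

*Step 2: $\liminf k\,\mathcal E_k(s)\ge\Lambda$.* Take a table with $d$ variables whose sum $L=\sum_l\gamma_l$ is positive and close to $\Lambda$. Necessarily $n\ge3$, because all $\gamma_l$ vanish for $n\le2$. By (17), each $\gamma_l$ is a nonzero quadratic form in the entries of the table. After a small perturbation and some reversals of variables, we may therefore assume that every $\gamma_l>0$.

For large $k$, split $\{1,\dots,k\}$ into consecutive nonempty intervals $I_1,\dots,I_d$ with $|I_l|\le k\gamma_l/L+1$. Given $\theta$, place the $l$th variable of the table at the index of largest weight in $I_l$. The resulting table $w$, in $k$ variables, satisfies

$$\sum_j\theta_j\gamma_j(w)\ge\sum_l\frac{\gamma_l}{|I_l|}\sum_{j\in I_l}\theta_j\ge\min_l\frac{\gamma_l}{|I_l|}\ge(1-o(1))\frac Lk ,$$

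uniformly in $\theta$.

*Step 3: $\Theta\le\Lambda$.* Fix an even $n\ge8$ and $h=2\pi/n$. Let $\chi(v)\in[0,\Lambda]$ be the supremum of $\sum_j\gamma_j(w)$ over tables, with any number of variables, such that $Ew=v$.

Attach a nearly optimal table to each point of a cycle $x$, adding unused variables if necessary. This shows that

$$\chi(Ex)\ge\gamma_1(x)+E\chi(x).$$

The cycles $x(t)=v+(-1)^ta$ have $\gamma_1=0$, so $\chi$ is midpoint concave. Being bounded, it is continuous in the interior of $K$.

Let $\varphi$ be a mollification of $-\chi$. On its domain, $E\varphi(x)-\varphi(v)\ge\kappa|\omega(a,b)|$ for all small cycles (17). Taylor's formula gives

$$a^T\nabla^2\varphi\,a+b^T\nabla^2\varphi\,b\ge4\kappa|\omega(a,b)| .$$

Take an interior point $v_0$ and $0<\sigma<1$. If the mollification radius is small enough, the function

$$v\mapsto\varphi(v_0+\sigma(v-v_0))/(2\kappa\sigma^2)$$

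is defined near $K$ and satisfies (16). Its range is at most $\Lambda/(2\kappa\sigma^2)$. Let $\sigma\to1$ and $n\to\infty$, so that $\kappa\to\frac12$. □

## 5 Inexact subproblems

Wu, Florian and Marcotte (1990) accept a point that satisfies the optimality condition of the subproblem up to a tolerance. Algorithm A admits the same criterion.

**Proposition 5.1** *Suppose that, in round $j$, step 3 returns any $u^j\in\Omega$ for which the left side of (7) is at least $-\epsilon_j$ for all $w\in\Omega$. Then*

$$g(v)\le\Gamma_k^{n,h}+\rho+\eta+\sum_j\epsilon_j .$$

**Proof.** Proposition 3.1 holds for every $u\in K$, so the bound on $\max_K\ell_i$ is unchanged. The last line of the proof of Proposition 3.2 becomes $\langle s(w),v-w\rangle\le\frac1N\sum_i\ell_i(w_i)+\sum_j\epsilon_j$. □

The objectives are smooth, so the Frank–Wolfe method reaches any positive tolerance after finitely many linear programs. The lower bound also remains valid, since exact answers are admissible inexact ones.

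## 6 Conclusion

For a known mapping repeated over many blocks, the best gap obtainable from $k$ optimization subproblems is the value (4). Separable convex subproblems approach this value. Nonconvexity, randomization and parallel rounds of subexponential width do not lower it.

Two limitations should be kept in mind. The lower bound concerns large $N$, and smaller gaps may be possible in a fixed dimension. The subproblems of Algorithm A are defined by maximizations that we do not know how to perform efficiently in general. It would be useful to find explicit versions for the cost functions of traffic assignment.
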